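# A Short Proof of the Centerpoint Theorem for Horospherical Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Chang and Mostajeran proved that every Borel probability measure on a $d$-dimensional Hadamard manifold admits a point of horospherical depth at least $1/(d+1)$. We give an elementary proof in the same generality. Horoballs are exhausted by metric balls, and after a small change of radii no $d+1$ members of a finite family of spheres meet. A nearest-point argument then yields the centerpoint. The proof takes no derivatives, does not smooth the measure, and invokes no fixed-point theorem and no theorem of Helly, Radon or Carathéodory type. It also gives existence of the Busemann median, and the depth bound carries over to singular spaces such as phylogenetic tree space.

## 1. Introduction

### 1.1. The Euclidean centerpoint theorem

The Tukey depth of $z\in\mathbb R^d$ is the infimum of the masses of the closed halfspaces containing $z$ [11]. By Rado's centerpoint theorem [9], some point has depth at least $1/(d+1)$, whatever the probability measure. The usual proof considers convex sets of mass greater than $d/(d+1)$. Any $d+1$ of them meet by the union bound, and Helly's theorem turns this into a statement about the whole family [3]. The union bound holds in any space, so the difficulty on a manifold lies in the second step.

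### 1.2. The manifold version and related work

Let $X$ be a Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. Write $\partial X$ for its visual boundary and $B_\xi$ for a Busemann function of $\xi\in\partial X$. Jiang, Chang and Mostajeran [5] define the *horospherical depth* of $z$ with respect to a Borel probability measure $\mathbb P$ by

$$
D(z;\mathbb P):=\inf_{\xi\in\partial X}\mathbb P\bigl(\{x\in X:B_\xi(x)\ge B_\xi(z)\}\bigr), \tag{1}
$$

and call its set of maximizers the *Busemann median*. Their centerpoint theorem [5, Theorem 5.4] states that the maximal depth is at least $1/(d+1)$, where $d=\dim X$.

The proof in [5] smooths $\mathbb P$ with the heat kernel and applies Rusciano's centerpoint theorem for tangent halfspaces [10]. It compares those halfspaces with horospherical ones through the gradient of $B_\xi$, then removes the smoothing by tightness and joint upper semicontinuity of the depth. Rusciano's theorem in turn rests on the Euclidean centerpoint theorem, Hausdorff continuity of sets of approximate centerpoints, Brouwer's theorem, and further approximations.

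A shorter route is to run the argument of Section 1.1 with a Helly theorem for nonpositive curvature. Louvet and Paindaveine [7, Proposition 4.6] make such a deduction from Helly numbers for metric halfspace depth. This moves the work into the Helly theorem, which Ledyaev, Treiman and Zhu [6] prove by nonsmooth analysis, and Ivanov [4] by Sperner's lemma and covering dimension.

### 1.3. Metric balls in place of horoballs

An open horoball is an increasing union of open metric balls. It therefore suffices to find a point in every open ball of mass greater than $d/(d+1)$. Balls have compact closures, so only finitely many need to be treated at once.

The mass condition is strict, so each radius can be decreased slightly. For generic radii, no point lies on more than $d$ of the bounding spheres. Near any of its points, an intersection of the balls then coincides with the intersection of at most $d$ of them. Adding one more ball involves at most $d+1$ sets, which is the number the union bound can handle.

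The individual devices are classical. The exhaustion of horoballs by balls is standard, and the genericity statement is an instance of the easy case of Sard's theorem. The use of an extremal point determined by at most $d$ constraints is familiar from linear programming and from proofs of Helly's theorem; Mustafa and Ray [8] apply it to Euclidean centerpoints. What we add is the observation that generic radii supply this bound on the number of constraints without any linear structure.

### 1.4. Contribution and scope

Theorem 3.1 is the centerpoint theorem of [5], with the same constant and no added hypothesis on $X$ or $\mathbb P$. Its complete proof, including both lemmas, is Appendix A. We also recover compactness and convexity of the depth regions and existence of the median. The uniqueness, robustness and consistency results of [5] are not treated.

### 1.5. Organization

Section 2 states the geometric facts and the two lemmas. Section 3 gives the centerpoint theorem, Section 4 its consequences, and Section 5 a comparison with earlier proofs. The proofs follow the references.

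## 2. Balls, horoballs, and spheres in general position

Let $X$ be a Hadamard manifold of dimension $d\ge1$ with distance $\rho$. We write $U(p,r)$, $\overline U(p,r)$ and $S(p,r)$ for the sets on which $\rho(p,\cdot)$ is $<r$, $\le r$ and $=r$, respectively. The proof of the centerpoint theorem uses three textbook facts.

- **(G1)** Closed balls are compact. This is the Hopf–Rinow theorem [2, Proposition I.3.7].
- **(G2)** Any two points are joined by a geodesic, and each function $\rho(p,\cdot)$ is convex along geodesics [2, Proposition II.2.2]. In particular, balls are convex.
- **(G3)** $X$ is a countable union of Lipschitz images of $[0,1]^d$. Indeed, it is covered by countably many compact coordinate cubes.

### 2.1. Busemann functions and horoballs

Let $\gamma:[0,\infty)\to X$ be a unit-speed geodesic ray. By the triangle inequality, $\rho(\gamma(t),x)-t$ is nonincreasing in $t$ and bounded below. Its limit is the *Busemann function*:

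$$
\rho(\gamma(t),x)-t\ \downarrow\ B_\gamma(x)\qquad\text{as }t\to\infty. \tag{2}
$$

A point $\xi\in\partial X$ is a class of asymptotic rays, and $B_\xi$ denotes $B_\gamma$ for any ray in that class. A different choice adds a constant [2, Corollary II.8.20] and leaves (1) unchanged.

**Lemma 2.1.** *For every $c\in\mathbb R$, the open horoball $\{B_\gamma<c\}$ is the increasing union of the balls $U(\gamma(n),n+c)$, $n\in\mathbb N$.*

### 2.2. Generic radii

The next lemma is the only place where (G3) is used.

**Lemma 2.2.** *Let $p_1,\dots,p_m\in X$, not necessarily distinct. For Lebesgue-almost every $(s_1,\dots,s_m)\in(0,\infty)^m$, each point of $X$ lies on $S(p_i,s_i)$ for at most $d$ indices $i$.*

## 3. The centerpoint theorem

**Theorem 3.1 (Centerpoint).** *For every Borel probability measure $\mathbb P$ on a Hadamard manifold $X$ of dimension $d$, there is a point $z_*\in X$ with*

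$$
D(z_*;\mathbb P)\ge\frac1{d+1}.
$$

*Proof sketch.* Take finitely many closed balls of mass greater than $d/(d+1)$, with generic radii, and intersect them one at a time. Suppose the next ball misses the current intersection, and let $z$ be the point of the intersection nearest to its center. At most $d$ earlier spheres pass through $z$, and the corresponding balls share a point with the next ball. A short step from $z$ toward that point contradicts the choice of $z$. Compactness extends the conclusion to all balls of such mass, and Lemma 2.1 extends it to horoballs. Appendix A gives the full proof.

The constant is optimal already in $\mathbb R^d$, as the uniform measure on the vertices of a simplex shows.

## 4. Existence of the median and singular spaces

### 4.1. Depth regions and the Busemann median

Put $\mathcal D^\alpha(\mathbb P):=\{z:D(z;\mathbb P)\ge\alpha\}$. In [5] these regions are represented as intersections of horoballs. They can also be described without the visual boundary.

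**Proposition 4.1.** *For $0<\alpha\le1$,*

$$
\mathcal D^\alpha(\mathbb P)=\bigcap\bigl\{\overline U(p,r):\ \mathbb P(U(p,r))>1-\alpha\bigr\}.
$$

Each set on the right is compact and convex. This gives another proof of [5, Proposition 5.1 and Corollary 5.5].

**Corollary 4.2.** *The regions $\mathcal D^\alpha(\mathbb P)$, $0<\alpha\le1$, are compact and convex, and the depth vanishes at infinity. The Busemann median is nonempty, compact and convex.*

### 4.2. Singular spaces

Extending the centerpoint theory to singular CAT(0) spaces is listed as an open problem in [5, Section 10.3]. Our proof applies whenever (G1)–(G3) hold.

**Corollary 4.3.** *The conclusion of Theorem 3.1 holds on every proper CAT(0) space with nonempty visual boundary that satisfies (G3). In particular, on the Billera–Holmes–Vogtmann space of rooted trees with $n\ge3$ labelled leaves, every Borel probability measure has a point of depth at least $1/(n-1)$.*

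## 5. Discussion

### 5.1. Relation to existing proofs

Table 1 lists what each argument needs once the proofs of its main citations are counted.

**Table 1.** Ingredients of three proofs of Theorem 3.1.

| Ingredient | Proof in [5], using [10] | Helly route, using [4] | This paper |
|---|---|---|---|
| Source of $d+1$ | Euclidean centerpoint theorem | Covering dimension | Counting subcubes |
| Finding the point | Brouwer's theorem | Sperner's lemma and extension of maps over a simplex | Minimizing one distance function |
| Approximation of $\mathbb P$ | Smoothing, truncation and mixing | None | None |
| Facts about $B_\xi$ | Convexity and the gradient formula | Convexity and continuity | The defining limit (2) |

Step 1 of our proof takes the place of Helly's theorem. It is short because it handles only balls with generic radii, and the strict mass inequality makes that case sufficient.

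### 5.2. Limitations

The theorems we avoid give more than Theorem 3.1 needs. Rusciano's theorem concerns tangent halfspaces, which need not be convex, and our argument does not recover it. Ivanov's theorem applies to arbitrary convex sets. Used in Step 1, it would also yield Corollary 4.3, with (G3) weakened to covering dimension at most $d$.

## Appendix A. Proofs in Sections 2 and 3

### A.1. Proof of Lemma 2.1

By (2), $B_\gamma(x)<c$ holds if and only if $\rho(\gamma(n),x)-n<c$ for some $n$. Once this inequality holds, it holds for all larger $n$. ∎

### A.2. Proof of Lemma 2.2

If $m\le d$, there is nothing to prove. Otherwise fix $d+1$ indices, say $1,\dots,d+1$. The corresponding spheres meet exactly when $(s_1,\dots,s_{d+1})$ lies in the image of the Lipschitz map

$$
F:X\to\mathbb R^{d+1},\qquad F(x):=\bigl(\rho(p_1,x),\dots,\rho(p_{d+1},x)\bigr).
$$

By (G3), $F(X)$ is a countable union of sets $f([0,1]^d)$ with $f$ Lipschitz. Cut $[0,1]^d$ into $n^d$ equal cubes. The map $f$ sends each of them into a cube of side $L/n$, where $L$ depends only on $f$. Hence $f([0,1]^d)$ has volume at most $n^d(L/n)^{d+1}$, which tends to $0$.

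Thus $F(X)$ is null, and so is $F(X)\times\mathbb R^{m-d-1}$. Taking the union over the finitely many choices of indices proves the lemma. ∎

### A.3. Proof of Theorem 3.1

Call a Borel set *heavy* if its mass exceeds $d/(d+1)$. The union bound and continuity of $\mathbb P$ from below give two facts.

- **(a)** Any $d+1$ or fewer heavy sets have a common point.
- **(b)** If the union of an increasing sequence of Borel sets is heavy, then some term is heavy. In particular, heavy open balls exist, and if $U(p,r)$ is heavy, then so is $U(p,s)$ for all $s<r$ close enough to $r$.

**Step 1: finitely many heavy open balls have a common point.** Let the balls be $U(p_i,r_i)$, $1\le i\le m$. By (b) and Lemma 2.2, choose $s_i<r_i$ so that each $C_i:=\overline U(p_i,s_i)$ is heavy and no point lies on $S(p_i,s_i)$ for more than $d$ indices. We show by induction that $C_1\cap\dots\cap C_k\ne\varnothing$ for $k\le m$. The case $k=1$ is clear.

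Suppose $K:=C_1\cap\dots\cap C_{k-1}$ is nonempty. By (G1), choose $z\in K$ nearest to $p_k$, and assume for contradiction that $z\notin C_k$. The set

$$
I:=\{i<k:\rho(p_i,z)=s_i\}
$$

has at most $d$ elements. By (a), there is a point $x\in C_k\cap\bigcap_{i\in I}C_i$.

Let $y\ne z$ lie on the geodesic from $z$ to $x$, sufficiently close to $z$. Then:

- $y\in C_i$ for $i\in I$, because $C_i$ is convex and contains $z$ and $x$;
- $y\in C_i$ for the other $i<k$, because $\rho(p_i,z)<s_i$;
- $\rho(p_k,y)<\rho(p_k,z)$ by (G2), because $\rho(p_k,x)\le s_k<\rho(p_k,z)$.

So $y$ is a point of $K$ closer to $p_k$ than $z$ is, a contradiction. Hence $z\in K\cap C_k$, which completes the induction.

**Step 2: all heavy open balls have a common point.** By Step 1, the compact sets $\overline U(p,s)$ with $U(p,s)$ heavy have the finite intersection property, so they share a point $z_*$. If $U(p,r)$ is heavy, (b) gives $s<r$ with $U(p,s)$ heavy. Therefore $z_*\in\overline U(p,s)\subset U(p,r)$.

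**Step 3: $z_*$ is a centerpoint.** Fix $\xi\in\partial X$. The open horoball $\{B_\xi<B_\xi(z_*)\}$ does not contain $z_*$, so it contains no heavy open ball. By Lemma 2.1 and (b), it is not heavy. Thus

$$
\mathbb P\bigl(\{B_\xi\ge B_\xi(z_*)\}\bigr)\ge\frac1{d+1}.
$$

Taking the infimum over $\xi$ proves the theorem. ∎

## Appendix B. Proofs in Section 4

### B.1. Proof of Proposition 4.1

Suppose $D(z;\mathbb P)<\alpha$. Then some horoball $\{B_\xi<B_\xi(z)\}$ has mass greater than $1-\alpha$. By Lemma 2.1, it contains a ball $U(p,r)$ of mass greater than $1-\alpha$, and this ball misses $z$. For $s<r$ close to $r$, we have $\mathbb P(U(p,s))>1-\alpha$ and $z\notin\overline U(p,s)$.

Conversely, suppose $\mathbb P(U(p,r))>1-\alpha$ and $\ell:=\rho(p,z)>r$. Then $r>0$, so $p\ne z$. Let $\gamma$ be the unit-speed ray with $\gamma(0)=z$ and $\gamma(\ell)=p$. For $x\in U(p,r)$, (2) gives

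$$
B_\gamma(x)\le\rho(p,x)-\ell<0=B_\gamma(z).
$$

Hence $D(z;\mathbb P)\le1-\mathbb P(U(p,r))<\alpha$. ∎

### B.2. Proof of Corollary 4.2

Large balls have mass greater than $1-\alpha$. Proposition 4.1 therefore expresses $\mathcal D^\alpha(\mathbb P)$ as the intersection of a nonempty family of compact convex sets. Boundedness of all these regions means that the depth vanishes at infinity.

By Theorem 3.1, $D_*:=\sup_zD(z;\mathbb P)$ is positive. The median equals $\bigcap_{0<\alpha<D_*}\mathcal D^\alpha(\mathbb P)$. This is a nested intersection of nonempty compact convex sets, so it is nonempty, compact and convex. ∎

### B.3. Proof of Corollary 4.3

In a proper CAT(0) space, (G1) holds by definition. The results of [2] cited for (G2) and in Section 2.1 hold for all complete CAT(0) spaces. Given (G3), Appendix A therefore applies without change.

Tree space is a CAT(0) space obtained by gluing finitely many Euclidean orthants of dimension $n-2$ along faces [1]. It is proper, contains geodesic rays, and satisfies (G3) with $d=n-2$. ∎
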